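\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,booktabs}

\def\ga{{\mathcal{G}}}
\def\outcome{{\mathcal{C}}}
\def\pos{{\sf PoS}}
\def\SW{{\sf SW}}
\def\OPT{{\sf OPT}}
\newcommand{\hi}[1]{\delta^{#1}_{\max}}
\newcommand{\lo}[1]{\delta^{#1}_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Sharp Threshold for Efficient Stable Outcomes\\ in Weighted Modified Fractional Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{modified fractional hedonic game}, the $n$ agents are the nodes of an undirected graph, and the utility of an agent is her average edge weight towards the other members of her coalition. The price of stability of these games is known to be $1$ on unweighted graphs and $\Theta(n)$ with positive weights. We ask how unequal positive weights can be before the efficient Nash stable outcomes disappear.

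The answer is a sharp threshold that can be checked agent by agent. The \emph{spread} of an agent is the ratio between her heaviest and her lightest edge. Her \emph{tolerance} is $1$ if she lies on a triangle. Otherwise it is $1+1/k$, where $k$ is the least positive integer such that she shares at most $k$ neighbors with each other agent. If no agent's spread exceeds her tolerance, we compute in polynomial time a Nash stable outcome whose welfare is within a factor $\sigma\le 2$ of the optimum, where $\sigma$ is the largest spread. The factor $\sigma$ is tight. If a single agent exceeds her tolerance by any fixed amount, the price of stability can be $\Omega(n)$.

In particular, the threshold is $1$ on general graphs, and it is $2$ on paths, on trees and on graphs of girth at least five. On general graphs and on graphs of girth at least five it is also a computational threshold: for any fixed larger spread, the welfare of the best Nash stable outcome is NP-hard to approximate within $n^{1-\epsilon}$.
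\end{abstract}

\section{Introduction}
People who form teams, parties or communities often care about the average quality of their partners more than about their number. Hedonic games \cite{DG80,BJ02} describe group formation when each agent is concerned only with the membership of her own group. In the \emph{modified fractional hedonic games} (MFHGs) of Olsen \cite{O12}, the agents are the nodes of an edge-weighted undirected graph, and each of them wants to maximize her average weight towards the other members of her coalition. Non-edges count as zero.

An outcome is \emph{Nash stable} if nobody gains by changing coalition on her own. The \emph{price of stability} is the ratio between the optimal social welfare and the welfare of the best Nash stable outcome. Monaco, Moscardelli and Velaj \cite{MMV20} describe two opposite situations. On unweighted graphs, some optimal outcome is stable, even against group deviations. With positive weights, the price of stability can be linear in the number $n$ of agents. Their lower bound is a star whose center values one neighbor more than $n$ times as much as the others.

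Unweighted graphs are usually an idealization of relationships of roughly equal strength, so the range between these situations matters. \emph{How unequal can the weights be before the efficient stable outcomes disappear?} The star suggests a gradual loss, because its price of stability is at most the ratio between its largest and smallest weights. We show that this bound holds up to a threshold determined by the triangles and four-cycles of the graph. Immediately above the threshold, the worst-case price of stability is linear in $n$.

\subsection{Related Work}
Kaklamanis et al.\ \cite{KKPP21} prove that unweighted MFHGs have price of stability $1$. Monaco et al.\ \cite{MMV20}, the work closest to ours, compute an optimal strong Nash stable outcome for unweighted graphs. They start from a maximum packing of edges and triangles and let the remaining agents play a congestion game. For positive weights they bound the price of anarchy by $n-1$ and give the star mentioned above. Bullinger \cite{B20} shows that coalitions of at most three agents suffice for optimal welfare also with weights. Pareto optimality and relaxations of the core are studied in \cite{EFF16,B20,DP24}. We are not aware of earlier bounds on the price of stability of MFHGs in terms of the ratio between weights.

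In \emph{fractional hedonic games} \cite{ABBHOP19} the average includes the agent herself. Short cycles are known to matter there, for unweighted graphs. The price of stability is $1$ for girth at least five \cite{KKPP21}. It is bounded on triangle-free graphs, as shown with star partitions by Bil\`o et al.\ \cite{BFFMM18}, and Bil\`o \cite{B27} has improved the bound to $120/119$. On general graphs it is $\Theta(n)$, by recent work of Hanaka, Ikeyama and Ono \cite{HIO26} and of Bil\`o \cite{B27}. These results concern a different utility function and do not involve weights.

We use several ideas from earlier work. Our algorithm keeps the plan of \cite{MMV20}, a packing followed by a congestion game. It treats packings through the Gallai--Edmonds decomposition, as in \cite{CHP82,HK84}. Its potential is a logarithmic form of Rosenthal's \cite{R73}, as in congestion games with player-specific constants \cite{MMMT07}. Our lower bounds, except the one for paths, share a principle with those of \cite{HIO26,B27}: a hub is kept dissatisfied and would join any of many small coalitions.

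\subsection{Our Results}
All weights in our theorems are positive and symmetric. The \emph{spread} $s_i$ of agent $i$ is the ratio between her largest and smallest edge weights, and $s(G)$ is the largest spread in the graph $G$. The spread is a local quantity: distant edges may have very different weights even if $s(G)$ is close to $1$. The \emph{tolerance} $t_i$ depends only on the unweighted graph. It is $1$ if $i$ lies on a triangle. Otherwise it is $1+1/k_i$, where $k_i$ is the least positive integer such that $i$ has at most $k_i$ common neighbors with each other agent.

We first show that, if $s_i\le t_i$ for every $i$, a Nash stable outcome within a factor $s(G)\le2$ of the optimum can be computed in polynomial time, and that this factor is tight (Theorem~\ref{thm:main} and Corollary~\ref{cor:pos}). If only $s_i\le\alpha t_i$ holds for every $i$, with $\alpha\ge1$, the same outcome is $\alpha$-approximately Nash stable.

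We then show that the condition is sharp for every value of the tolerance and every $\alpha$. One agent violating it, among agents of spread $1$, can leave the grand coalition as the only $\alpha$-approximately stable outcome, at a loss of $\Omega(n)$ (Theorem~\ref{thm:sharp}). For spread above $2$, a linear price of stability occurs even on paths (Theorem~\ref{thm:path}). Table~\ref{tab} lists the consequences for graph classes.

Finally, we prove that the best Nash stable outcome is NP-hard to approximate within $n^{1-\epsilon}$ for any fixed spread above $1$ on general graphs, and for any fixed spread above $2$ on graphs of girth at least five (Theorem~\ref{thm:hard}).

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Graph class & Threshold $t$ & $\sigma\le t$ & $\sigma>t$\\
\midrule
paths; trees; girth at least five & $2$ & $\le\sigma$ & $\Theta(n)$\\
triangle-free, all $k_i\le k$ & $1+1/k$ & $\le\sigma$ & $\Theta(n)$\\
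all graphs & $1$ & $1$ & $\Theta(n)$\\
\bottomrule
\end{tabular}
\caption{Worst-case price of stability when $s(G)\le\sigma$, for fixed $\sigma$ and $k$. The bound $\sigma$ is tight on stars.}\label{tab}
\end{table}

\subsection{Main Differences between Unweighted and Weighted MFHGs}
In an unweighted graph, the center of a star and the members of a triangle have the largest possible utility and never move. With weights they may want to move, and the tolerance measures how much spread they can bear. Moreover, a packing that covers the most nodes need no longer be optimal. We show that it always loses at most a factor $s(G)$, whatever the overall range of the weights. For unweighted graphs, Theorem~\ref{thm:main} gives back the optimal strong Nash stable outcome of \cite{MMV20}.

\section{Preliminaries}
Let $G=(N,E,w)$ be an undirected graph with $n$ nodes and positive rational weights, and put $w_{i,j}=0$ for non-adjacent $i,j$. We assume that there are no isolated nodes, since such nodes can be left alone. All numerical parameters below are rational. Let $\hi{i}$ and $\lo{i}$ be the largest and smallest weights of the edges at $i$, so that $s_i=\hi{i}/\lo{i}$.

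An \emph{outcome} $\outcome$ of the game $\ga(G)$ is a partition of $N$ into coalitions. If $i$ belongs to $C\in\outcome$, her utility is
$$u_i(\outcome)=\frac{1}{|C|-1}\sum_{j\in C\setminus\{i\}}w_{i,j},$$
or $0$ if $C=\{i\}$. It never exceeds $\hi{i}$. The \emph{offer} to $i$ of a coalition $C'$ not containing her is $\sum_{j\in C'}w_{i,j}/|C'|$, the utility she would get by joining it. For $\alpha\geq1$, the outcome is \emph{$\alpha$-Nash stable} if no agent $i$ has an offer larger than $\alpha u_i(\outcome)$. Nash stability is the case $\alpha=1$. The grand coalition is always Nash stable. Since the coalition of a neighbor makes a positive offer, we have the following.

\begin{observation}\label{obs}
In an $\alpha$-Nash stable outcome, every agent has a neighbor in her own coalition.
\end{observation}

In a \emph{joint deviation}, each member of a non-empty set of agents moves to another existing coalition or to a new one, and the other agents stay where they are. An outcome is \emph{strong Nash stable} if no joint deviation strictly benefits all the movers.

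The \emph{social welfare} $\SW$ of a coalition, or of a family of disjoint coalitions, is the sum of the utilities of its members. Let $\OPT$ be the largest welfare of an outcome. The price of stability $\pos(\ga(G))$ is $\OPT$ divided by the largest welfare of a Nash stable outcome. It is at most $n-1$ \cite{MMV20}.

A coalition is a \emph{star} if it induces $K_{1,j}$ for some $j\ge1$. Thus an edge is a star with one leaf. The welfare of a star is twice its average edge weight, and that of a triangle is the sum of its three weights. A \emph{packing} $P$ is a family of disjoint edges and triangles, and $V(P)$ is the set of nodes it covers. It is \emph{maximum} if $|V(P)|$ is as large as possible, and \emph{perfect} if it covers every node. We use two classical results.

\begin{theorem}[\cite{CHP82,HK84}]\label{thm:packing}
A maximum packing can be computed in polynomial time.
\end{theorem}

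\begin{theorem}[Gallai--Edmonds, see \cite{LP86}]\label{thm:ge}
The nodes of a graph $G$ can be partitioned in polynomial time into sets $B$, $X$ and $D$ such that:
\begin{itemize}
\item $G[B]$ has a perfect matching, and no edge joins $B$ to $D$;
\item for every component $H$ of $G[D]$ and every $v\in H$, the graph $H-v$ has a perfect matching;
\item some matching joins the nodes of $X$ to $|X|$ distinct components of $G[D]$.
\end{itemize}
\end{theorem}

\section{Stable outcomes below the threshold}
We begin with two examples showing that a small spread is not enough by itself. Each differs from a uniformly weighted graph in a single edge.

\begin{theorem}\label{thm:oneedge}
For every $\sigma>1$ and every even $n\ge4$, there is a graph $G$ with one edge of weight $1$ and all other edges of weight $\sigma$ such that $\pos(\ga(G))\ge(n-2)/3$. If $\sigma>2$, there is such a tree with $\pos(\ga(G))\ge(n-2)/2$.
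\end{theorem}
\begin{proof}
Take a hub $a$, a pendant node joined to $a$ with weight $1$, and $(n-2)/2$ disjoint edges. In the first graph $a$ is joined to both ends of each of these edges. In the tree she is joined to one end.

In a Nash stable outcome the pendant node is with $a$, by Observation~\ref{obs}. In the first graph this gives $u_a<\sigma$, while any other coalition would offer her $\sigma$. In the tree, the two ends of each of the disjoint edges are together. Hence $u_a=(1+j\sigma)/(1+2j)<\sigma/2$ for some $j\ge0$, while any other coalition would offer her $\sigma/2$. So only the grand coalition is stable. Its welfare is at most $3\sigma$ in the first graph and at most $2\sigma$ in the tree, whereas $\OPT\ge(n-2)\sigma$.
\end{proof}

The hub has tolerance $1$ in the first graph and $2$ in the tree. In the rest of this section we show that an efficient stable outcome exists whenever no agent exceeds her tolerance.

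\subsection{Welfare of Maximum Packings}
The first lemma is known: see \cite{MMV20} for unweighted graphs and \cite{B20} for weighted ones. We include a short proof.

\begin{lemma}\label{lem:opt}
Some packing has welfare $\OPT$.
\end{lemma}
\begin{proof}
Split each coalition $C$ of an optimal outcome with $|C|\ge2$ uniformly at random into pairs and, if $|C|$ is odd, one triple. Given the size of the part containing $i$, her partners form a uniformly random subset of $C\setminus\{i\}$. Her expected utility is therefore unchanged, so some optimal outcome has coalitions of size at most three. A triple with one or two edges has welfare at most twice the weight of its heaviest edge, and can be replaced by that edge. Coalitions without edges can be dropped.
\end{proof}

Stability will dictate which maximum packing we use, so we need a bound that holds for all of them.

\begin{lemma}\label{lem:exchange}
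Every maximum packing $P$ of $G$ satisfies $\OPT\le s(G)\cdot\SW(P)$.
\end{lemma}
\begin{proof}
Let $\sigma=s(G)$. We prove a more general statement, in which $\hi{z}$ always refers to $G$. Let $G'$ be an induced subgraph of $G$, let $P$ be a maximum packing of $G'$, and let $Q$ be any packing of $G'$. Let $Z$ be a set of nodes outside $V(Q)$ that are covered by \emph{every} maximum packing of $G'$. Then
\begin{equation}\label{eq:exchange}
\SW(Q)+\sum_{z\in Z}\hi{z}\le\sigma\,\SW(P).
\end{equation}
The lemma follows by taking $G'=G$, $Z=\emptyset$ and $Q$ from Lemma~\ref{lem:opt}.

We use induction on the number of members of $Q$. If $V(Q)\subseteq V(P)$, the left side of \eqref{eq:exchange} is at most $\sum_{i\in V(P)}\hi{i}$. Each $i\in V(P)$ has utility at least $\lo{i}\ge\hi{i}/\sigma$ in $P$, so \eqref{eq:exchange} holds.

Otherwise, some $K\in Q$ contains a node $v\notin V(P)$. Let $x$ be another node of $K$. Then $P$ covers $x$, or we could add $\{v,x\}$ to $P$. Also, $x$ is not in a triangle of $P$, or we could replace that triangle by $\{v,x\}$ and the edge opposite to $x$. So $P$ contains an edge $\{x,x'\}$, and
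$$2\hi{x}\le\sigma\,\SW(\{x,x'\}).$$

Let $G''=G'-v-x$. Every packing of $G''$ extends by $\{v,x\}$ to a packing of $G'$. Hence $P'=P\setminus\{\{x,x'\}\}$ is a maximum packing of $G''$. Moreover, every maximum packing of $G''$ extends in this way to a maximum packing of $G'$, and so it covers $Z$.

If $K=\{v,x\}$, then $\SW(K)\le2\hi{x}$, and we apply induction to $G''$, $P'$, $Q\setminus\{K\}$ and $Z$. If $K=\{v,x,z\}$, then $\SW(K)\le2\hi{x}+\hi{z}$. Every maximum packing of $G''$ covers $z$, since otherwise adding $K$ to it would cover $|V(P)|+1$ nodes of $G'$. So we can apply induction to $G''$, $P'$, $Q\setminus\{K\}$ and $Z\cup\{z\}$. In both cases \eqref{eq:exchange} follows.
\end{proof}

\subsection{Price of Stability}
Fix $B$, $X$ and $D$ as in Theorem~\ref{thm:ge}. By a \emph{component} we mean a component of $G[D]$. It is \emph{good} if it has a perfect packing, and \emph{bad} otherwise. Using Theorem~\ref{thm:packing}, we find the good components and fix a perfect packing of each. We also fix a perfect matching of $G[B]$.

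An outcome is \emph{canonical} if it is built as follows. The set $B$ is split by its fixed matching, and each component $H$ is treated in one of three ways.
\begin{itemize}
\item $H$ is \emph{sent} to some $x\in X$: one node $v\in H$ adjacent to $x$ joins $x$, and $H-v$ is split by a perfect matching.
\item $H$ is good and is \emph{packed}: it is split by its fixed perfect packing.
\item $H$ is bad and is \emph{kept}: it is split into one star with two leaves and a set of edges.
\end{itemize}
We require that at least one component is sent to each $x\in X$. The coalition of $x$ consists of $x$ and the nodes that join her. It is a star, because different components are not adjacent.

The \emph{skeleton} of a canonical outcome is the packing formed by its triangles and a lightest edge of each of its stars. Its welfare is at most that of the outcome.

\begin{lemma}\label{lem:skeleton}
Canonical outcomes exist. If a canonical outcome has the largest possible number of packed components, then its skeleton is a maximum packing of $G$.
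\end{lemma}
\begin{proof}
Suppose there are $c$ components, $\beta$ of which are bad. Consider the bipartite graph of adjacencies between $X$ and the components. Let $\mu$ be the largest number of bad components covered by a matching of this graph.

If a packing covers a bad component $H$ entirely, one of its members meets both $H$ and $N\setminus H$. This member is a clique, so it contains a node of $X$ adjacent to $H$ and meets no other component. Hence at most $\mu$ bad components are entirely covered, and every packing misses at least $\beta-\mu$ nodes.

The skeleton of a canonical outcome with $\pi$ packed components misses exactly $c-|X|-\pi$ nodes. It remains to build a canonical outcome for which this number is $\beta-\mu$. Take a matching covering $\mu$ bad components and enlarge it along augmenting paths until it covers $X$. This is possible by Theorem~\ref{thm:ge}, and covered components remain covered. Send each matched component to its partner, and pack each unmatched good component. Send each unmatched bad component to a neighbor in $X$, if it has one. If it has none, it has at least three nodes, and we keep it: choose a node $v$, take a perfect matching of the rest, and add $v$ to an edge containing one of her neighbors. This does not create a triangle, because the component is bad. Counting the unmatched components gives $c-|X|=\pi+(\beta-\mu)$.
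\end{proof}

We next define a potential. Scale the weights to be integers, and let $R$ be the largest one. For a positive integer $z$, let $\lambda(z)$ be an integer within distance $1$ of $10nR\ln z$, with $\lambda(1)=0$. For edge weights $w,w'$ and integers $1\le j,j'\le n$,
\begin{equation}\label{eq:lambda}
\frac{w'}{j'}>\frac{w}{j}\quad\Longrightarrow\quad\lambda(w')-\lambda(j')>\lambda(w)-\lambda(j).
\end{equation}
Indeed, the two fractions differ by a factor of at least $1+1/(nR)$. Their scaled logarithms thus differ by at least $5$, while the rounding errors total at most $4$. In particular, $\lambda$ is increasing on $\{1,\dots,n\}$.

A star with edge weights $w_1,\dots,w_j$ has potential $\sum_{h=1}^j(\lambda(w_h)-\lambda(h))$. The potential $\Phi$ of a canonical outcome is the sum of the potentials of its stars, excluding those in $B$ or in packed components. A canonical outcome is \emph{extremal} if it maximizes the number of packed components and, subject to this, maximizes $\Phi$.

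\begin{lemma}\label{lem:compute}
An extremal canonical outcome can be computed in polynomial time.
\end{lemma}
\begin{proof}
The required values of $\lambda$ can be computed in polynomial time. We give a value to each way of treating a component $H$, using maximum weight perfect matchings with edge weights $\lambda(w_{i,j})$.
\begin{itemize}
\item For sending $H$ to $x$, maximize over the neighbors $v\in H$ of $x$ the sum of $\lambda(w_{v,x})$ and the weight of a perfect matching of $H-v$.
\item For keeping $H$, maximize over the two-leaf stars $S\subseteq H$ the sum of the potential of $S$ and the weight of a perfect matching of $H-S$, when one exists.
\item For packing $H$, use a common value, of polynomial length, that exceeds any difference between two potentials.
\end{itemize}
We must now choose one available option per component so as to maximize the total value minus the payments of the nodes in $X$. Each $x\in X$ must receive $j\ge1$ components, and she pays $\lambda(1)+\dots+\lambda(j)$. The marginal payments are increasing, so this is a minimum cost flow problem.
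\end{proof}

Call an agent a \emph{satellite} if she is a leaf of a star with at least two leaves, and an \emph{anchor} otherwise. An anchor $i$ is adjacent to all other members of her coalition, so her utility is at least $\lo{i}$.

\begin{lemma}\label{lem:satellites}
In an extremal canonical outcome, no joint deviation by satellites strictly benefits all the movers.
\end{lemma}
\begin{proof}
We first establish three properties.
\begin{itemize}
\item[(P1)] \emph{Every satellite lies in a bad component.} Kept components are bad by definition. A good component sent to a star with at least two leaves could be packed instead, contradicting extremality.

\item[(P2)] \emph{No two satellites are adjacent.} Different components are not adjacent, and two satellites in the same component are the leaves of one star.

\item[(P3)] \emph{Let $v$ be a satellite in component $H$, and let $C$ be a coalition, other than her own, containing a neighbor of $v$. Then $C$ is a star centered in $X$ or an edge inside $H$, and it contains exactly one neighbor of $v$. Moving $v$ to $C$ gives a canonical outcome with the same packed components.}

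To see this, note that all neighbors of $v$ lie in $H\cup X$, and that the coalitions restricted to $H-v$ form a perfect matching. If $C$ is centered in $X$, its leaves lie in other components, so $v$ is adjacent only to its center. After the move, $H$ is sent. Otherwise $C$ is an edge inside $H$. Then $v$ is not adjacent to both its ends, since this would give a perfect packing of $H$, against (P1). After the move, $H$ is kept. In both cases the former star of $v$ retains a leaf.
\end{itemize}

Suppose that a single satellite improves her utility from $w/j$ to $w'/j'$. Here $j$ is the number of leaves of her old star before the move, and $j'$ is that of her new star after it. By (P3) the new outcome is canonical, with the same packed components. The potential changes by $(\lambda(w')-\lambda(j'))-(\lambda(w)-\lambda(j))$, which is positive by \eqref{eq:lambda}. This contradicts extremality, so no satellite has an offer exceeding her utility.

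Now suppose that a set $K$ of satellites deviates and all of them gain. By (P2), each $v\in K$ enters an existing coalition $C$ containing an anchor adjacent to her. By (P2) and (P3), this is her only neighbor there after the deviation. If $C$ had grown, her new utility would be at most the original offer of $C$, and she would not gain. So no coalition grows and none is created. Hence all coalitions keep their sizes.

A coalition therefore receives as many movers as it loses. An edge has no satellite to lose, so by (P3) all coalitions involved are stars centered in $X$. The new outcome is thus canonical, with the same packed components. Write $w_v/j_v$ and $w'_v/j'_v$ for the old and new utilities of $v\in K$, as above. Since arrivals and departures balance at every star, $\sum_{v\in K}\lambda(j_v)=\sum_{v\in K}\lambda(j'_v)$. The potential changes by
$$\sum_{v\in K}\bigl(\lambda(w'_v)-\lambda(w_v)\bigr)=\sum_{v\in K}\Bigl[\bigl(\lambda(w'_v)-\lambda(j'_v)\bigr)-\bigl(\lambda(w_v)-\lambda(j_v)\bigr)\Bigr]>0,$$
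again a contradiction.
\end{proof}

We can now prove the main theorem of this section. It needs no assumption on the spreads.

\begin{theorem}\label{thm:main}
Given a graph $G$ with positive weights, one can compute in polynomial time an outcome $\outcome$, made of stars and triangles, such that:
\begin{itemize}
\item[(a)] $\SW(\outcome)\ge\OPT/s(G)$;
\item[(b)] no agent $i$ has an offer larger than $\max\{1,s_i/t_i\}\cdot u_i(\outcome)$;
\item[(c)] no joint deviation gives every mover $i$ a utility larger than $s_i\cdot u_i(\outcome)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\outcome$ be the outcome of Lemma~\ref{lem:compute}. Its skeleton is a maximum packing by Lemma~\ref{lem:skeleton}, so Lemma~\ref{lem:exchange} gives (a). An anchor $i$ has $s_iu_i(\outcome)\ge\hi{i}$ and cannot take part in a deviation as in (c). Hence Lemma~\ref{lem:satellites} gives (c), and it also gives (b) for satellites.

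Let $i$ be an anchor. Since $u_i(\outcome)\ge\hi{i}/s_i$, it suffices to show that she is adjacent to at most a fraction $1/t_i$ of any other coalition $C$. This is trivial if she lies on a triangle. Otherwise $1/t_i=k_i/(k_i+1)\ge1/2$, and no two of her neighbors are adjacent. If $C$ is a triangle, or a star whose center is adjacent to $i$, she has at most one neighbor in $C$, and the fraction is at most $1/2$. In the remaining case $C$ is a star, and her $m$ neighbors in $C$ are leaves. They are common neighbors of $i$ and the center, so $m\le k_i$. The fraction is then at most $m/(m+1)\le k_i/(k_i+1)$.
\end{proof}

\begin{corollary}\label{cor:pos}
Let $\alpha\ge1$. If $s_i\le\alpha t_i$ for every agent $i$, then an $\alpha$-Nash stable outcome of welfare at least $\OPT/s(G)$ can be computed in polynomial time. In particular, if $s_i\le t_i$ for every $i$, then $\pos(\ga(G))\le s(G)\le2$.
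\end{corollary}

The factor $s(G)$ is tight, by the star of \cite{MMV20} with different weights. Give one edge weight $\sigma\in[1,2]$ and the other $n-2$ edges weight $1$. All tolerances are $2$, and only the grand coalition is stable. The price of stability is $\sigma(n-1)/(\sigma+n-2)$, which tends to $\sigma$.

\section{Stable outcomes above the threshold}

\subsection{Price of Stability}
We now show that the hypothesis of Corollary~\ref{cor:pos} cannot be relaxed for any value of the tolerance, even at a single agent.

\begin{theorem}\label{thm:sharp}
Fix $\alpha\ge1$, a value $t\in\{1\}\cup\{1+1/k:k=1,2,\dots\}$, and $\sigma>\alpha t$. There are arbitrarily large graphs with weights in $\{1,\sigma\}$ such that:
\begin{itemize}
\item one agent has tolerance $t$ and spread $\sigma$, and all others have spread $1$;
\item the grand coalition is the only $\alpha$-Nash stable outcome, and its welfare is $O(\OPT/n)$.
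\end{itemize}
If $t=1+1/k$, the graphs are bipartite and any two nodes have at most $k$ common neighbors. If $t=2$, they are trees.
\end{theorem}
\begin{proof}
If $t=1+1/k$, a \emph{petal} is a star with a center and $k$ leaves, which we call \emph{tips}. If $t=1$, a petal is an edge, and both its ends are tips. In either case the tips form a fraction $1/t$ of the petal.

Take $r$ petals, with $q$ nodes in total, and join a hub $a$ to all the tips. All these edges have weight $\sigma$. Let $\Delta$ be the largest degree of a petal node, which depends only on $t$. Choose an integer $c>\alpha\Delta$ with $\alpha(1+\sigma/c)<\sigma/t$, and attach $cq$ pendant nodes to $a$ by edges of weight $1$. The claims on spreads, tolerance and structure are immediate.

Consider an $\alpha$-Nash stable outcome, and let $A$ be the coalition of $a$. It contains all pendant nodes, so $|A|-1\ge cq$ and every other coalition has at most $q$ members. A petal node in $A$ has utility at most $\sigma\Delta/(cq)$. If she had a neighbor outside $A$, she would have an offer of at least $\sigma/q$, which is more than $\alpha$ times her utility. Hence each petal is contained in $A$ or disjoint from it. In the second case it lies in a single coalition, by Observation~\ref{obs} applied to its tips.

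A coalition other than $A$ would therefore be a union of petals, and would offer $\sigma/t$ to the hub. But $u_a\le(cq+\sigma q)/(cq)=1+\sigma/c$, so this offer would exceed $\alpha u_a$. Thus $A=N$. The graph has at most $2n$ edges, so $\SW(N)\le8\sigma$. On the other hand, $\OPT\ge2\sigma r=\Omega(n)$.
\end{proof}

This construction has two weights and a node of large degree. Above spread $2$, large degrees can be avoided by letting the weights drift.

\begin{theorem}\label{thm:path}
For every $\sigma>2$ and $n\ge3$, there is a weighted path $G$ on $n$ nodes with $s(G)=\sigma$ and $\pos(\ga(G))\ge n/16$.
\end{theorem}
\begin{proof}
Let $w_{i,i+1}=\sigma^{-i}$ for $1\le i<n$, and fix a Nash stable outcome. Cut the path into maximal runs of consecutive agents belonging to the same coalition. By Observation~\ref{obs}, each run has at least two agents. Let $p_j$ be the size of the coalition containing the $j$-th run.

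Suppose that the $j$-th run ends at $i<n$. Agent $i+1$ has utility $\sigma^{-i-1}/(p_{j+1}-1)$ and an offer of $\sigma^{-i}/p_j$. Hence $p_{j+1}-1\le p_j/\sigma<p_j/2$, and by integrality
$$2(p_{j+1}-1)\le p_j-1.$$
The sizes $p_j$ are thus distinct, so each run is a whole coalition. Also, $n\le2\sum_j(p_j-1)\le4(p_1-1)$.

The total edge weight is at most $2/\sigma$, so the first coalition has welfare at most $16/(\sigma n)$. The others together have welfare at most
$$2\sum_{i>p_1}\sigma^{-i}\le\frac4\sigma\,2^{-n/4}\le\frac{16}{\sigma n}.$$
The claim follows from $\OPT\ge2/\sigma$.
\end{proof}

\subsection{Complexity}
By Corollary~\ref{cor:pos}, the best Nash stable outcome can be found exactly when the spread is $1$. It can be approximated within a factor $2$ when the spread is at most $2$ and the girth is at least five. Just above these values, we show that one cannot do much better than the grand coalition, which is an $(n-1)$-approximation.

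\begin{theorem}\label{thm:hard}
Fix $\epsilon>0$. It is NP-hard to approximate the largest welfare of a Nash stable outcome within a factor $n^{1-\epsilon}$ in each of the following classes:
\begin{itemize}
\item[(i)] graphs of girth at least five with spread at most $\sigma$, for any fixed $\sigma>2$;
\item[(ii)] general graphs with spread at most $\sigma$, for any fixed $\sigma>1$.
\end{itemize}
This holds even with at most four distinct weights, depending only on $\sigma$.
\end{theorem}
\begin{proof}
Let $d=1$ in case (i) and $d=2$ in case (ii), so that $d\sigma/2>1$. Choose $\eta>0$ with $1+2\eta<d\sigma/2$, and put
$$\tau=1+\eta,\qquad y=1+2\eta,\qquad x=y/\sigma,\qquad\omega=2\tau/d.$$
Then $x<d/2\le1$, and both $y$ and $\omega$ lie between $1$ and $\sigma$.

We reduce from the problem of deciding whether a graph $F$ without isolated nodes has an independent set of size $b$. By adding disjoint edges to $F$ and increasing $b$ accordingly, we may assume that $b$ exceeds any given constant. In particular, we assume $b>3$ and $b>(d+1)/(d-2x)$.

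\medskip\noindent\emph{Construction.} The \emph{main} agents are the following:
\begin{itemize}
\item a hub $a$, and $b$ pendant agents joined to $a$ with weight $1$;
\item for each node $v$ of $F$, an agent $g_v$ joined to $a$ with weight $y$;
\item for each edge $e$ of $F$, an agent $\ell_e$ joined to $a$ with weight $1$;
\item for each edge $e$ of $F$ and each end $v$ of $e$, a \emph{link} $L_{v,e}$. This is a clique of $d+1$ new agents with weights $y$. Its $d$ \emph{inner} agents are joined to $g_v$ with weight $y$, and its one \emph{outer} agent is joined to $\ell_e$ with weight $x$.
\end{itemize}
Let $h$ be the number of main agents, and fix an integer $\kappa\ge\max\{3,2/\epsilon\}$. Add $h^\kappa$ \emph{petals}, each a clique of $d+1$ new agents with weights $\omega$. If $d=1$, join one agent of each petal to $a$. If $d=2$, join all three. These edges also have weight $\omega$, so the average weight from $a$ to a petal is $\tau$.

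All spreads are at most $\sigma$. If $d=1$, the graph without $a$ consists of isolated nodes, isolated edges, and a copy of $F$ with each edge replaced by a path of length six. Any two neighbors of $a$ are at distance at least three in it. Hence the girth is at least five.

\medskip\noindent\emph{If $F$ has an independent set $I$ of size $b$, some Nash stable outcome has welfare at least $n/2$.}
Choose an integer $p=O(h)$ such that $p\equiv2b+1\pmod{d+1}$, $p/\sigma\ge h$ and $xp-p/\sigma\ge d+1$. Form the following coalitions, adding whole petals to reach the stated sizes.
\begin{itemize}
\item Coalition $A$ contains $a$, the pendant agents, and the agents $g_v$ with $v\in I$. Its size is $p$.
\item Each link $L_{v,e}$ with $v\in I$ lies in a separate coalition, of size between $d(p-1)$ and $dp+1$.
\item Coalition $Z$ contains all other main agents. Its size is between $p/\sigma$ and $xp$.
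\end{itemize}
Both intervals contain every residue modulo $d+1$, so these sizes can be reached. This uses $O(h^2)$ petals. Each remaining petal forms its own coalition, in which the utilities are $\omega\geq1$. The welfare is thus at least $n-O(h^2)\ge n/2$.

We check stability. The hub has utility $\tau$, because $1+y=2\tau$. Every other coalition $C$ satisfies $\sum_{i\in C}(w_{a,i}-\tau)\le0$, and so offers her at most $\tau$. Indeed, whole petals contribute $0$ to this sum. The only main agents with a positive term are the $g_v$, and each of them contributes $\eta$ and comes with a link agent contributing $-\tau$. For the other agents we have the following.
\begin{itemize}
\item A petal agent is in a coalition of size at most $dp+1$. Her utility is at least $\omega/p$. Only $A$ can make her a positive offer, and this is at most $\omega/p$.
\item An agent $g_v$ with $v\in I$ has utility $y/(p-1)$. The coalition of each of her links offers at most $dy/(d(p-1))$.
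\item An agent of $L_{v,e}$ with $v\in I$ has utility at least $y/p$. An inner agent is offered $y/p$ by $A$. An outer agent is offered $x/|Z|\le y/p$ by $Z$.
\item An agent $\ell_e$ has a neighbor in $Z$, because $I$ is independent. Her utility is at least $x/(|Z|-1)$. This is at least the offer $1/p$ of $A$, and at least $x/(p-1)$, which bounds the offer of a link coalition.
\item An agent $g_v$ with $v\notin I$ has utility at least $y/(|Z|-1)$. Her only positive offer is $y/p$, from $A$.
\end{itemize}
The remaining agents have no neighbor outside their coalitions.

\medskip\noindent\emph{If some Nash stable outcome has $u_a\ge\tau$, then $F$ has an independent set of size $b$.}
Let $A$ be the coalition of $a$, and let $p=|A|$. All pendant agents are in $A$, so $p>b$. By assumption,
$$\sum_{i\in A\setminus\{a\}}(w_{a,i}-\tau)\ge0.$$
Petal agents contribute $0$ in total: for $d=2$ each term is $0$, and for $d=1$ the two agents of a petal are together by Observation~\ref{obs}. Each $g_v$ contributes $\eta$. Each pendant agent and each $\ell_e$ contributes $-\eta$, and each link agent contributes $-\tau<-\eta$. Let $S$ be the set of nodes $v$ such that $g_v\in A$ and all links of $v$ are disjoint from $A$. Every $g_v\in A$ with $v\notin S$ is offset by one of her link agents, so
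\begin{equation}\label{eq:count}
|S|\ge b+|\{e:\ell_e\in A\}|.
\end{equation}

We claim that, for $v\in S$, each link $L_{v,e}$ lies in a single coalition of size at least $d(p-1)$. By Observation~\ref{obs}, each inner agent shares her coalition with another agent of the link. Hence the $d$ inner agents are in one coalition $Q$. Agent $g_v$ has utility $y/(p-1)$ and is offered $dy/|Q|$, so $|Q|\ge d(p-1)$. If $d=1$, we already know that the outer agent is in $Q$. If $d=2$ and she were not, an inner agent would have utility at most $y/(2p-3)$, less than the offer $y/p$ of $A$. This proves the claim.

Now let $e$ be an edge of $F$ with both ends in $S$. If $\ell_e\notin A$, she is with one of her two outer neighbors. By the claim, her utility is at most
$$\frac{2x}{d(p-1)-1}<\frac1p,$$
where we used $p>(d+1)/(d-2x)$. She would then move to $A$. So $\ell_e\in A$ for every edge $e$ inside $S$. By \eqref{eq:count}, deleting one end of each such edge leaves an independent set of size at least $b$.

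\medskip\noindent\emph{The gap.}
Suppose that $F$ has no independent set of size $b$. Then $u_a<\tau$ in every Nash stable outcome. A coalition made only of petal agents would offer $\tau$ to the hub. Hence every coalition contains a main agent, and there are at most $h$ coalitions. A coalition $C$ has at most $|C|-1$ petal agents, each of degree at most $3$, so their utilities sum to at most $3\sigma$. Each main agent has utility at most $\sigma$. The welfare is therefore at most $4\sigma h$.

Since $h\le n^{\epsilon/2}$, the ratio $n/(8\sigma h)$ between the two cases exceeds $n^{1-\epsilon}$ for large $b$.
\end{proof}

\section{Conclusions}
The spread is defined separately for each agent, so one might hope to drop the symmetry of the weights from Corollary~\ref{cor:pos}. This is not possible. Take a cycle of prime length $n$ in which every agent values her predecessor at $1$ and her successor at $1+\epsilon$. Suppose that, in a Nash stable outcome, an agent and her successor lie in different coalitions, of sizes $p$ and $p'$. Then $1/(p-1)\ge(1+\epsilon)/p'$, and so $p'\ge p$. Going around the cycle, all coalitions have the same size, which is at least $2$ and divides $n$. Only the grand coalition is stable, and the price of stability is $\Omega(n)$.

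Two questions remain open. The first is whether $1+1/k$ is also a computational threshold for triangle-free graphs in which two nodes have at most $k\ge2$ common neighbors. Theorem~\ref{thm:hard} covers these classes only for spread above $2$. The second concerns our linear lower bounds, each of which uses either a node of large degree or a large overall range of weights. We do not know whether the price of stability is bounded when both the degree and this range are bounded.

\end{document}
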